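# Adversarial Multi-dueling Bandits Against the Best Slate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial multi-dueling bandits with a benchmark that is itself a slate of arms. In each round an adversary ranks $K$ arms, the learner displays at most $m$ of them, and only the top-ranked displayed arm is revealed. The learner's *win rate* is the frequency with which its slate is preferred to the strongest fixed slate of $k\le m$ arms. For large $m$, we determine the best win rate available to efficient learners: it is $\min\{1/2,\alpha(m/k)\}$, where $\alpha(c)=1-(1-e^{-c})/c$. For slates of equal size the answer is $1/e$. Breaking even requires $m/k\ge c^*\approx1.594$, and at any fixed larger ratio our algorithm has regret $O(K)$, independent of the horizon. We prove two matching lower bounds. Exceeding $\alpha(m/k)$ by a constant takes $\Omega(K^2/m^4)$ rounds for every learner, and it is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

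## 1 Introduction

In a dueling bandit problem, a learner selects two arms and is told which one is preferred. In a multi-dueling bandit problem it selects $m$ arms, as a recommender system does when it fills a page and records which item is chosen. Gajane (2024) introduced the adversarial version of this problem. For the pairwise-subset choice model, he showed that the optimal Borda regret is $K^{1/3}T^{2/3}$, up to a logarithmic factor, for every $m$. He left other choice models and other notions of optimality for future work.

In that formulation the additional slots bring no benefit. Regret is averaged over the slots, so the best action is $m$ copies of one arm. In practice, several items are displayed because users disagree and each user takes the item they like most. The natural competitor is then the best fixed *slate*, which can serve different users with different arms. We ask how well a learner can do against this competitor when preferences are arbitrary rankings and only the winner is observed.

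### Our Contributions

- We give a polynomial-time algorithm, SLEX (SLate EXtrapolation). For $m\ge C/\varepsilon$, its total number of wins falls short of the rate $\min\{1/2,\alpha(m/k)-\varepsilon\}$ by at most $e^{C/\varepsilon}K$, at every horizon (Theorem 1). This covers every time-varying random utility model.
- We prove that $\alpha(m/k)$ cannot be improved, for a statistical reason (Theorem 2) and for a computational one (Theorem 3). Both bounds allow richer feedback than SLEX uses.
- We obtain a sharp threshold in the number of slots. For large $m$, the minimax regret is $\Theta(K)$ at ratios $m/k$ just above $c^*\approx1.594$ and $\Omega(\min\{T,K^2/m^4\})$ below it (Corollary 1).
- We determine the speed of convergence below the threshold. For $m=k$, the minimax win rate is $1/e-\Theta(1/\log(T/K))$ over a wide range of parameters (Corollary 2).

## 2 Related Work

Saha and Gopalan (2018) studied winner feedback with stochastic preferences. Adversarial preferences were treated by Saha et al. (2021) for duels, and by Gajane (2024) and Akash et al. (2026) for multi-duels. These works compare the learner with a single arm. Our benchmark extends the von Neumann winner (Dudík et al., 2015), or maximal lottery (Fishburn, 1984), from arms to slates.

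The closest guarantees come from committee selection. The stable lotteries of Cheng et al. (2020) give a random $m$-slate that any single arm beats with probability at most $1/(m+1)$. Ignoring ties, a union bound gives win rate $1-k/(m+1)$. This tends to zero for $m=k$ and reaches $1/2$ only at $m\approx2k$. Neoh et al. (2026) define the same win rate as we do. They show that it can be arbitrarily small for every deterministic slate, and note that single-arm guarantees are vacuous against slates of equal size.

With numerical rewards, one can compete with a $1-1/e$ fraction of the best slate's reward (Radlinski et al., 2008; Streeter and Golovin, 2008; Pasteris et al., 2024). Such a guarantee, used in self-play, would give win rate $1-\frac{1}{2(1-1/e)}\approx0.209$ for $m=k$. It would also need comparisons between two full slates, which our learner cannot observe. Cesa-Bianchi and Papini (2026) study winner feedback with numerical objectives and show that several variants force regret linear in $T$ or exponential in $m$.

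We borrow several tools. Laying out the arms as intervals in order of preference, and scoring them with an activation function, is due to Charikar et al. (2025); see also Cai et al. (2026). Those works assume known preferences. We estimate the scores from single winners by a signed mixture of slate sizes, in the spirit of Good and Toulmin (1956). The mixture comes from one-sided trigonometric approximation (Ganelius, 1956). Our regularizer combines the log-barrier (Wei and Luo, 2018) with the complementary entropy of Zimmert et al. (2019). Bhaskara et al. (2023) showed in other models that extra probes can give horizon-independent regret. Our hardness proof uses the iterated covering argument of Feige (1998) and Guha and Khuller (1999), and similar Poisson constants govern concave coverage (Barman et al., 2021).

## 3 Problem Setting

Let $1\le k\le m<K$. In each round $t=1,\dots,T$:

- the learner selects a multiset of $m$ arms from $[K]$, whose set of distinct arms is its *slate* $A_t$;
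- the learner observes the winner $o_t\in A_t$.

Replication lets the learner display any slate with $1\le|A_t|\le m$. Throughout, $C$ denotes a positive absolute constant that may change between occurrences.

### 3.1 Ranking Choice Model

An oblivious adversary fixes strict rankings $\sigma_1,\dots,\sigma_T$ of $[K]$. The winner is $o_t=\operatorname{top}_{\sigma_t}(A_t)$, the highest-ranked arm of $A_t$.

A random utility model is a distribution over rankings, with copies of an arm sharing one utility. By conditioning on the realized rankings, our upper bound applies to any sequence of such models, including Plackett–Luce models, probit models and their mixtures. The ranking model does not contain the pairwise-subset model.

### 3.2 Performance Measure: Win Rate and Regret

**Definition 1 (Duel between slates).** $D_\sigma(A,S)$ equals $1$, $1/2$ or $0$ according as $\operatorname{top}_\sigma(A)$ is ranked above, equal to, or below $\operatorname{top}_\sigma(S)$.

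**Definition 2 (Win rate and regret).** The win rate, and the regret relative to a target $a$, are
$$W_T=\min_{|S|=k}\frac1T\sum_{t=1}^T\mathbb E\,D_{\sigma_t}(A_t,S),\qquad R_T(a)=T(a-W_T).$$
We call $R_T=R_T(1/2)$ the regret.

No learner can guarantee $W_T>1/2$, because $S$ may contain an arm that is always first. If whole rankings were revealed and computation were free, exponential weights over all $k$-slates in self-play would approach $1/2$ already for $m=k$.

Define
$$\alpha(c)=1-\frac{1-e^{-c}}c=\int_0^1(1-e^{-cu})\,du .$$
This function is increasing and $\frac12$-Lipschitz, and $\alpha(1)=1/e$. Let $c^*\approx1.5936$ solve $\alpha(c^*)=1/2$.

## 4 Our Algorithm and Performance Guarantee

SLEX maintains weights in $\mathcal Q=\{q\in[0,1]^K:\sum_iq(i)=k\}$ and displays arm $i$ with probability about $c\,q(i)$, where $c\approx m/k$. An arm with total weight $\tau$ ranked above it then beats the slate with probability at most about $e^{-c\tau}$. We use the bound
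$$e^{-c\tau}\le e^{-c}+\phi_0(\tau),\qquad \phi_0(\tau)=(e^{-c\tau}-e^{-c})_+,\qquad e^{-c}+\int_0^\infty\phi_0=1-\alpha(c).\tag{1}$$
The constant $e^{-c}$ is paid once for the whole rival slate, and only $\phi_0$ is summed over its arms. This leaves a linear learning problem.

The scores $\phi_0(\tau)$ are not observed. However, a random slate of intensity $\lambda q$ has its winner at position $\tau$ with density $\lambda e^{-\lambda\tau}$. We therefore majorize $\phi_0$ by a signed mixture of these densities. Arms of large weight are displayed in every round, so that exploration is costly only in rounds where the learner has a margin to spend.

**Parameters.** Given $\varepsilon\in(0,1/20]$, set
$$a=\min\{\tfrac12,\ \alpha(m/k)-\varepsilon\},\qquad c=\frac{\min\{m/k,2\}}{1+\varepsilon/2},\qquad\beta=\frac{\varepsilon k}{2K}.$$
Then $c\in[0.97,2]$. The Lipschitz bound and $\alpha(2)>0.55$ give $\Delta:=\alpha(c)-a\ge\varepsilon/2$.

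Let $n=\lceil C_0/\varepsilon\rceil$ for a sufficiently large absolute constant $C_0$. For $j=0,\dots,n$, let $\lambda_j=(n+j)/(4n)\in[\frac14,\frac12]$, and let $w_j$ be the coefficients from Lemma 1 below. Put
$$\kappa=1-a-e^{-c}-\sum_jw_j,\quad V=1+\sum_j|w_j|,\quad\gamma=\frac1n,\quad\Gamma=\frac{(n+1)V}\gamma,\quad\eta=\frac\gamma{\Gamma^2}.$$
Let $\mathcal B$ be the Bregman divergence of
$$\Phi(q)=\sum_i\big[-\log(q(i)+\beta)+(1-q(i))\log(1-q(i))\big].$$

We use dependent rounding (Gandhi et al., 2006). Given $x\in[0,1]^K$ with sum $m$, it samples in polynomial time an $m$-set $A$ such that
$$\mathbb P(A\cap B=\emptyset)\le\prod_{i\in B}(1-x(i))\quad\text{for all }B\subseteq[K].\tag{2}$$

**Algorithm 1 (SLEX).** Start with $q_1\equiv k/K$. In round $t$:

1. Set $p_t(i)=q_t(i)+\beta$. Call $i$ *heavy* if $c\,p_t(i)>3/2$, and *light* otherwise. Let $H_t$ be the set of heavy arms. Set $\hat g_t=0$.
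2. With probability $1-\gamma$, *exploit*. Take any $x\in[0,1]^K$ with sum $m$ and $x(i)\ge\min\{1,c\,p_t(i)\}$, and display its dependent rounding.
3. Otherwise, *explore*.
   - Draw $j$ uniformly from $\{0,\dots,n\}$.
   - Form $Z$ by including each light arm $i$ independently with probability $1-e^{-\lambda_jp_t(i)}$. Redraw $Z$, keeping $j$, until $|H_t\cup Z|\le m$.
   - If $H_t\cup Z$ is empty, display any slate. Otherwise display $H_t\cup Z$, observe $o_t$, and set
$$\hat g_t(o_t)=\frac{n+1}\gamma\times\begin{cases}w_j/p_t(o_t)&\text{if $o_t$ is light},\\ w_j+\kappa\mathbf 1\{j=0\}&\text{if $o_t$ is heavy}.\end{cases}$$
4. Set $q_{t+1}=\arg\max_{q\in\mathcal Q}\ \{\eta\langle q,\hat g_t\rangle-\mathcal B(q,q_t)\}$.

Step 2 is feasible because $c\sum_ip_t(i)\le m$. Step 4 is a separable convex program with one coupling constraint. The algorithm does not need to know $T$.

**Theorem 1.** *There is an absolute constant $C$ such that, for $\varepsilon\in(0,1/20]$ and $m\ge\max\{k,C/\varepsilon\}$, SLEX satisfies*
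$$R_T\big(\min\{\tfrac12,\ \alpha(m/k)-\varepsilon\}\big)\le e^{C/\varepsilon}K$$
*for every $T$ and every sequence of rankings.*

Since $\alpha(1.6)>0.501$, we get $R_T=O(K)$ whenever $m\ge1.6k$ and $m$ exceeds an absolute constant. For any $m\ge k$ and $T\ge2K$, taking $\varepsilon$ to be a large multiple of $1/\log(T/K)+1/m$ gives
$$W_T\ge\min\{\tfrac12,\alpha(m/k)\}-\frac C{\log(T/K)}-\frac Cm.\tag{3}$$
If this choice of $\varepsilon$ exceeds $1/20$, then (3) is trivial for large $C$.

## 5 Mathematical Analysis

The proof uses five lemmas, all proved in the Appendix. The first supplies the signed mixture.

**Lemma 1.** *For $c\in[0.97,2]$ and $n\ge1$, there are explicit reals $w_0,\dots,w_n$ with $\sum_j|w_j|\le C6^n$ such that $\phi(\tau)=\sum_jw_j\lambda_je^{-\lambda_j\tau}$ satisfies*
$$\phi(\tau)\ge\phi_0(\tau)+\frac{e^{-\tau/4}}n\quad(\tau\ge0),\qquad\int_0^s(\phi-\phi_0)\le\frac{C\min\{s,1\}}n\quad(0\le s\le\infty).$$

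Since $\sum_jw_j=\int_0^\infty\phi$, equation (1) gives $\kappa=\Delta-\int_0^\infty(\phi-\phi_0)$. Put $\rho=e^{-m/8}$. By taking first $C_0$ and then the constant in Theorem 1 large enough, we have
$$24\gamma\le\kappa\le\Delta\le1,\qquad\rho\le\rho V\le1/n\le1/4.\tag{4}$$

For the next three lemmas, fix a round, condition on the past, and drop the index $t$. Let $h$ be the highest-ranked heavy arm. If there is none, let $h$ be a fictitious arm ranked last, with $q(h)=0$, which is said to win when $Z$ is empty. It belongs to no slate, and inner products range over real arms only.

Let $\Lambda$ be the set of arms ranked above $h$, all of which are light. Put
$$s=\sum_{i\in\Lambda}p(i),\qquad y=1-e^{-s/4}.$$
Partition $[0,s)$ into consecutive intervals $I(i)$ of length $p(i)$, one for each $i\in\Lambda$, starting from the most preferred arm. Let $\pi_j(i)$ be the probability that $i$ wins an exploration round with index $j$. Define
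$$b(i)=\frac1{p(i)}\int_{I(i)}e^{-c\tau}d\tau,\qquad g(i)=\frac1{p(i)}\sum_jw_j\pi_j(i)\qquad(i\in\Lambda),$$
$$b(h)=\tfrac12e^{-cs},\qquad g(h)=\sum_jw_j\pi_j(h)+\kappa\pi_0(h),$$
and let $b=g=0$ on arms ranked below $h$. By construction, $\mathbb E\,\hat g(i)=g(i)$ for every $i\in[K]$.

Lemma 2 bounds the loss against a rival slate, including the cost of exploration.

**Lemma 2.** *For every nonempty $S$, $\ 1-\mathbb E\,D_\sigma(A,S)\le b(\operatorname{top}_\sigma S)+8\gamma y$.*

Lemma 3 says that redrawing $Z$ has little effect on the winner.

**Lemma 3.** *Up to factors in $[1-2\rho,1+2\rho]$, $\pi_j(i)$ equals $\int_{I(i)}\lambda_je^{-\lambda_j\tau}d\tau$ for $i\in\Lambda$, and $\pi_j(h)$ equals $e^{-\lambda_js}$.*

Lemma 4 is the central step. The scores dominate the losses, while the learner's own score stays below the target by a margin.

**Lemma 4.** *For every arm $i$, $g(i)\ge0$ and $b(i)\le e^{-c}+g(i)$. Moreover,*
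$$e^{-c}+\langle q,g\rangle\le1-a-\tfrac12\kappa y-\kappa(1-q(h))e^{-s/4}.$$

For the last lemma, let $\xi_t=1$ in an exploration round won by a light arm, and let $\xi_t=1-q_t(o_t)$ in one won by a heavy arm. In exploitation rounds, and when $H_t\cup Z$ is empty, let $\xi_t=0$.

**Lemma 5.** *For every $k$-set $S$,*
$$\sum_{t=1}^T\big(\langle\mathbf 1_S-q_t,\hat g_t\rangle-\gamma\xi_t\big)\le\frac{K\,(1+\log(1+2/\varepsilon))}\eta.$$

### 5.1 Proof of Theorem 1

Fix $S$ and a round, and condition on the past. Lemma 3 and $1-e^{-\lambda_js}\le2y$ give
$$\mathbb E\,\xi\le4y+2(1-q(h))e^{-s/4}.$$
By Lemmas 2 and 4,
$$\begin{aligned}a-\mathbb E\,D_\sigma(A,S)&\le e^{-c}+\langle\mathbf 1_S,g\rangle+8\gamma y-(1-a)\\&\le\langle\mathbf 1_S-q,g\rangle-(\tfrac12\kappa-8\gamma)y-\kappa(1-q(h))e^{-s/4}\\&\le\mathbb E\big[\langle\mathbf 1_S-q,\hat g\rangle-\gamma\xi\big],\end{aligned}$$
where the last step uses $\kappa\ge24\gamma$. Take expectations, sum over $t$, and apply Lemma 5. Since $1/\eta=n^3(n+1)^2V^2\le e^{Cn}$, we obtain $R_T(a)\le e^{C/\varepsilon}K$. ∎

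### 5.2 Known Rankings

When the rankings are given, no estimation is needed and the restriction $m\ge C/\varepsilon$ disappears.

**Proposition 1.** *Given a finite list of voters' rankings, one can compute, in time polynomial in the input size and $1/\varepsilon$, an efficiently samplable lottery over $m$-slates whose expected duel value against every $k$-slate, for a uniformly random voter, is at least $\min\{1/2,\alpha(m/k)\}-\varepsilon$.*

*Proof.* Let $c=\min\{m/k,c^*\}$ and $p=q$. For each voter, lay out all arms as intervals tiling $[0,k)$. Let $g(i)\in[0,1]$ be the mean of $\phi_0$ on the interval of $i$, averaged over voters. For an interval of length zero, use the value at its position.

By (1) and inequality (6) in Appendix B, the slate of Step 2 has expected loss at most $e^{-c}+\langle\mathbf 1_S,g\rangle$ against $S$. Also, $e^{-c}+\langle q,g\rangle=1-\alpha(c)$. Run online gradient ascent on $\mathcal Q$ with these vectors. Its regret after $N$ steps is $O(\sqrt{kKN})$ (Zinkevich, 2003). Output the uniform mixture of the first $N=O(kK/\varepsilon^2)$ lotteries. ∎

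## 6 Lower Bounds

### 6.1 A Statistical Lower Bound

We hide a slate whose arms take turns being highly ranked, although each of them looks ordinary on its own. Let $c=m/k\in[1,2]$. For an odd multiple $\omega$ of $\pi$, larger than a suitable absolute constant, set
$$\Psi(\tau)=\frac\tau\omega e^{-5\tau}\sin(\omega\sqrt\tau).$$

**Lemma 6.** *(a) $\Psi(0)=\Psi(1)=0$ and $|\Psi'(\tau)|<e^{-\tau}$.*

*(b) $\int_0^1ce^{-c\tau}\Psi(\tau)\,d\tau\ge1/(C\omega^2)$.*

*(c) If $f$ is entire, real on the real line, and $|f(z)|\le e^{4|z|}$, then $\big|\int_0^\infty f\Psi'\big|\le\delta_\omega:=Ce^{-\omega^2/40}$.*

By (a), both $G_0(\tau)=1-e^{-\tau/k}$ and $G=G_0+\Psi/k$ are continuous, strictly increasing distribution functions on $[0,\infty)$.

Fix a *planted* $k$-set $S$. Generate a ranking by giving each arm a time $X(i)$, with earlier times preferred. Arms outside $S$ have independent times with law $G_0$. Independently, draw a uniform bijection $\nu:S\to\{0,\dots,k-1\}$ and a uniform $U\in(0,1)$, and set
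$$X(i)=G^{-1}\big((\nu(i)+U)/k\big)\qquad(i\in S).$$
Each planted time has law $G$, and their minimum has distribution function $\min\{1,kG\}$.

**Lemma 7.** *Let $|A|\le m$ and $|A\cap S|\le1$. The ranking induced on $A$ is within total variation distance $|A\cap S|\,\delta_\omega/k$ of uniform, and*
$$\mathbb E\,D_\sigma(A,S)\le\alpha(c)-\frac1{C\omega^2}+\frac2k.$$

**Theorem 2.** *Let $k\le m\le2k$. For every $T$ and every learner, even one that observes the full ranking of its slate, there is a sequence of rankings with*
$$W_T\le\alpha(m/k)-\frac1{C\log(2+mT/K)}+\frac4m+\frac{m^4T}{K^2}.$$

*Proof.* Choose $S$ uniformly and, given $S$, draw the rankings independently as above. Consider also a *null run* of the learner, in which each slate is ordered uniformly at random. Its slates are independent of $S$.

Given $S$, couple the two runs with the same internal randomness. Use a maximal coupling of the feedback for as long as the runs agree and the slate has at most one planted arm. Some null slate contains two planted arms with probability at most $T\binom m2k^2/K^2$. Each null slate contains at most $mk/K$ planted arms in expectation. By Lemma 7, the real run therefore satisfies
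$$\mathbb P\big(\exists t\le T:\ |A_t\cap S|\ge2\big)\le\frac{m^4T}{K^2}+\frac{mT}K\delta_\omega.\tag{5}$$

Given $S$, the ranking $\sigma_t$ is independent of $A_t$. Hence $\mathbb E\,D_{\sigma_t}(A_t,S)$ is at most the bound of Lemma 7 plus the right side of (5).

Choose the smallest admissible $\omega$ with $\omega^2\ge80\log(2+mT/K)$. The last term of (5) is then at most $Ce^{-\omega^2/80}$. Because $\omega$ exceeds a large constant, this is at most half of the term $1/(C\omega^2)$ in Lemma 7. Also, $\omega^2\le C\log(2+mT/K)$. Average over $t$, and fix a realization of $S$ and the rankings that does no better than the mean. ∎

### 6.2 A Computational Lower Bound

**Theorem 3.** *Fix a rational $c\in[1,2]$ and $\varepsilon\in(0,1)$. Suppose that, for all sufficiently large $k$ and all $K>m=\lfloor ck\rfloor$, a randomized learner guarantees $W_T\ge\alpha(c)+\varepsilon$ with horizon and running time polynomial in $K$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if all of $\sigma_t$ is revealed after round $t$. It also holds for the offline problem of Proposition 1.*

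*Proof.* For every $\delta>0$, approximating set cover on $N$ elements within $(1-\delta)\log N$ is NP-hard (Dinur and Steurer, 2014). We use the learner to obtain such an approximation. We may assume that the optimum $k$ is known, by trying all values, and that it is large, since otherwise exhaustive search works.

*The instance.* Let $\mathcal U$ be the set of elements not yet covered. Create $r=\lceil2m/\varepsilon\rceil$ arms for each set in the instance. Draw a ranking by choosing $v\in\mathcal U$ uniformly and placing first, in uniformly random order, the arms whose sets contain $v$. Run the learner on independent rankings of this kind, and let $A$ be its slate in a uniformly random round. Let $N_v$ be the number of arms of $A$ whose sets contain $v$.

For the analysis only, form $S$ by choosing one of the $r$ arms uniformly for each set of an optimal cover. It is independent of the run, so $\mathbb P(A\cap S\ne\emptyset)\le m/r\le\varepsilon/2$. Every $v$ is covered by $S$. When $A$ and $S$ are disjoint, $A$ therefore wins with probability at most $N_v/(N_v+1)$. The learner's guarantee gives
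$$\mathbb E\frac{N_v}{N_v+1}\ge\alpha(c)+\frac\varepsilon2 .$$

*One covering step.* Draw $u$ uniformly from $[0,1]$, and form $B$ by keeping each arm of $A$ independently with probability $u$. Let $\operatorname{cov}(B)$ be the fraction of $\mathcal U$ covered by $B$. Since $\int_0^1(1-(1-u)^\ell)\,du=\ell/(\ell+1)$, we have $\mathbb E\operatorname{cov}(B)\ge\alpha(c)+\varepsilon/2$. Jensen's inequality gives
$$\mathbb E\big[1-e^{-|B|/k}\big]\le\int_0^1(1-e^{-cu})\,du=\alpha(c).$$
The difference $\operatorname{cov}(B)-(1-e^{-|B|/k})$ is at most $1$ and has mean at least $\varepsilon/2$. It is therefore at least $\varepsilon/4$ with probability at least $\varepsilon/4$.

This event can be checked, so repetition finds such a $B$ with high probability. Since $|B|\le2k$, adding its sets to the cover multiplies $|\mathcal U|$ by at most
$$e^{-|B|/k}-\varepsilon/4\le\exp\big(-(1+\varepsilon/8)|B|/k\big).$$

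*Iteration.* Repeat until $\mathcal U$ is empty, which takes at most $N$ steps. All steps but the last use at most $k\log N/(1+\varepsilon/8)$ sets in total, and the last uses at most $2k$. For large $N$, this is the required approximation.

For the offline problem, sample polynomially many voters from the same distribution. By Hoeffding's inequality and a union bound over pairs of slates, all empirical duel values are within $\varepsilon/4$ of their means with probability at least $1-\varepsilon/4$. Draw $A$ from the computed lottery and repeat the argument with $\varepsilon/2$ in place of $\varepsilon$. ∎

### 6.3 Consequences and Complements

The factor $K$ in Theorem 1 is necessary at any fixed ratio $m/k$.

**Proposition 2.** *If $K\ge32m$, every learner has $R_T\ge\frac18\min\{T,\lfloor Kk/(32m)\rfloor\}$ on some sequence.*

*Proof.* Take $k$ disjoint blocks of $N=\lfloor K/k\rfloor$ arms, and form $S$ by planting one uniform arm in each block. In every round, draw a block uniformly and move its planted arm to the top of a fixed ranking. The feedback can be simulated by probing, for membership in $S$, the displayed arms of the drawn block.

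Fix $t$. After the first $t-1$ rounds, also probe all of $A_t$. The expected total number of probes is at most $tm/k+m$. Within a block, the first $N/4$ probes find the planted arm with probability at most $1/4$. Apply Markov's inequality to the number of probes in each block and average over blocks. This shows that $A_t$ contains the top arm of $\sigma_t$ with probability at most $\frac14+8(tm/k+m)/K$.

For $t\le Kk/(32m)$ this probability is at most $3/4$, so each such round contributes at least $1/8$ to the regret. No round contributes a negative amount. ∎

**Corollary 1 (Threshold).** *Fix $\delta>0$. Let $m$ be sufficiently large in terms of $\delta$, and let $T\ge K\ge m^4$. The minimax regret is*
$$\Theta_\delta(K)\ \ \text{if }\ c^*+\delta\le m/k\le2,\qquad\quad\Omega_\delta\big(\min\{T,K^2/m^4\}\big)\ \ \text{if }\ 1\le m/k\le c^*-\delta .$$

*Proof.* The first claim is Theorem 1 together with Proposition 2. For the second, put $d=\frac12-\alpha(c^*-\delta)>0$ and apply Theorem 2 to the first $\min\{T,\lfloor dK^2/(4m^4)\rfloor\}$ rounds. For $m\ge16/d$, these rounds have average regret at least $d/2$ against some $S$. In all later rounds, rank an arm of $S$ first. ∎

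**Corollary 2 (Rate of convergence).** *If $k\le m\le c^*k$, $m\ge C\log K$ and $mK\le T\le K^2/m^5$, then the minimax win rate is*
$$\alpha(m/k)-\Theta\big(1/\log(T/K)\big).$$

*Proof.* Combine (3) with Theorem 2. In this range, $\log(2+mT/K)\le3\log(T/K)$, and the terms of order $1/m$ are absorbed. ∎

Finally, replication of arms, which Gajane (2024) uses to simulate a duel, cannot be dispensed with here.

**Proposition 3.** *Let $m=k\ge2$. A learner with winner feedback that always displays $m$ distinct arms has $W_T\le\frac1{2m}+\frac{m^4T}{K^2}$ on some sequence.*

*Proof.* Plant a uniform $m$-set $S$. In each round, rank one uniformly chosen planted arm first and the other planted arms last. Order the remaining arms uniformly at random between them. A slate of $m$ distinct arms with at most one planted arm has an exactly uniform winner, and its expected duel value against $S$ is at most $1/(2m)$. The coupling that proves (5) now applies with $\delta_\omega=0$. ∎

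## 7 Concluding Remarks

When the benchmark is a slate, the value of the learner's slots is described by the function $\alpha$. For large slates, an efficient learner can guarantee a $1/e$ share of the duels against an equally large rival. It needs about $59\%$ more slots to break even, and beyond that point its regret does not grow with time.

Three questions remain open. Theorem 2 stops at horizons of order $K^2/m^4$, and we do not know the best win rate at larger polynomial horizons when computation is unrestricted. Our constants are large and our results are asymptotic in $m$, so the exact values for small slates are undetermined. High-probability guarantees would also be useful.

## A Proof of Lemma 1

*Change of variable.* Write $z=e^{-\tau/(4n)}=\cos^2(\theta/2)$, so that $\tau(\theta)=-8n\log\cos(\theta/2)\ge n\theta^2$. Let
$$F(\theta)=e^{\tau(\theta)/4}\phi_0(\tau(\theta)),$$
viewed as a continuous, even, $2\pi$-periodic function. On $[-\pi,\pi]$ it is supported in $[-\theta_0,\theta_0]$, where $\tau(\theta_0)=1$ and $\theta_0\le n^{-1/2}$.

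On this support, $|\tau'|\le C\sqrt n$ and $|\tau''|\le Cn$. The measure $\mu=|F''|$ therefore consists of a density at most $Cn$ on the support and two atoms of mass at most $C\sqrt n$ at $\pm\theta_0$. Its mass over a period is at most $C\sqrt n$.

*A trigonometric majorant.* Let $J(u)$ be the Jackson kernel, proportional to $(\sin(ru/2)/\sin(u/2))^4$ with $r=\lfloor n/2\rfloor+1$ and normalized to have integral $1$. It is even and nonnegative, has degree at most $n$, and satisfies $J(u)\le Cn(1+n|u|)^{-4}$ on $[-\pi,\pi]$. Let
$$N(u)=\frac1{n^2}\Big|\sum_{l=0}^ne^{-l/n+\mathrm ilu}\Big|^2 .$$
This is an even trigonometric polynomial of degree $n$. Summing the geometric series shows that $N(u)$ lies between two positive constant multiples of $(1+n|u|)^{-2}$ on $[-\pi,\pi]$. In particular, $\int N\le C/n$.

Taylor's formula gives
$$|F(\theta+u)+F(\theta-u)-2F(\theta)|\le\int_{-u}^u(u-|v|)\,d\mu(\theta+v).$$
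Integrate this against $J$ over $u\in[0,\pi]$, using $\int_{|v|}^\pi(u-|v|)J(u)\,du\le Cn^{-1}(1+n|v|)^{-2}$. We obtain $|F*J-F|\le C_1n^{-1}N*\mu$ for an absolute constant $C_1$. Hence
$$U=F*J+C_1n^{-1}N*\mu$$
is an even trigonometric polynomial of degree at most $n$ with
$$0\le U-F\le2C_1n^{-1}N*\mu,\qquad\int_{-\pi}^\pi(U-F)\le Cn^{-3/2}.$$

*The function $\phi$.* Since $\cos\theta=2z-1$, we can write $U+1/n=P(z)=\sum_{j=0}^nP_jz^j$. Set $w_j=P_j/\lambda_j$. Then
$$\phi=z^nP(z),\qquad\phi-\phi_0=e^{-\tau/4}(U-F+1/n),$$
which gives the pointwise lower bound.

We have $d\tau=4n\tan(\theta/2)\,d\theta$, and $\cos^{2n-1}x\,\sin x\le(2n)^{-1/2}$ on $[0,\pi/2]$. Therefore
$$\int_0^\infty(\phi-\phi_0)\,d\tau=\frac4n+4n\int_0^\pi(U-F)\cos^{2n-1}\tfrac\theta2\,\sin\tfrac\theta2\,d\theta\le\frac Cn .$$
This proves the integral bound for $s\ge1/2$.

If $\tau(\theta)\le1/2$, then $\theta$ is at distance at least $1/(C\sqrt n)$ from both atoms, because $|\tau'|\le C\sqrt n$. Thus $N*\mu(\theta)\le Cn\cdot n^{-1}+C\sqrt n\cdot n^{-1}\le C$. It follows that $\phi-\phi_0\le C/n$ on $[0,1/2]$, which proves the integral bound for $s\le1/2$.

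*Coefficients.* The function $U$ is nonnegative and has bounded integral, so its cosine coefficients are bounded by $C$. We have $\cos l\theta=T_l(2z-1)$, where $T_l$ is the Chebyshev polynomial. The coefficients of $T_l(2z-1)$ alternate in sign, so their absolute values sum to $T_l(3)\le6^l$. Hence $\sum_j|w_j|\le4\sum_j|P_j|\le C6^n$. ∎

## B Proof of Lemma 2

Let $i=\operatorname{top}_\sigma S$. Let $B$ be the set of arms ranked above $i$, and let $\tau=\sum_{l\in B}p(l)$. Then
$$1-D_\sigma(A,S)=\tfrac12\mathbf 1\{A\cap B=\emptyset\}+\tfrac12\mathbf 1\{A\cap(B\cup\{i\})=\emptyset\}.$$

Consider an exploitation round and put $z=c\,p(i)$. By (2), the expected loss is at most $e^{-c\tau}(1-\frac12\min\{1,z\})$. For $0<z\le c^*$,
$$e^{-c\tau}\big(1-\tfrac12\min\{1,z\}\big)\le e^{-c\tau}\frac{1-e^{-z}}z=\frac1{p(i)}\int_\tau^{\tau+p(i)}e^{-cu}\,du.\tag{6}$$
For $z\le1$ this follows from $1-e^{-z}\ge z-z^2/2$. For $1\le z\le c^*$ it follows from $\alpha(z)\le1/2$.

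Light arms have $z\le3/2<c^*$, so the expected loss is at most $b(i)$ for $i\in\Lambda$. Heavy arms are always displayed. The expected loss is therefore at most $e^{-cs}/2$ for $i=h$, and it is zero for $i$ below $h$.

An exploration slate also contains every heavy arm. Its loss is at most $1$, $1/2$ and $0$ in the three cases. Since $b(i)\ge e^{-cs}$ on $\Lambda$, this exceeds $b(i)$ by at most $1-e^{-cs}\le1-e^{-2s}\le8y$. Exploration has probability $\gamma$. ∎

## C Proof of Lemma 3

Let $L$ be the total $p$-weight of the light arms. Since $c\sum_ip(i)\le m$, we have $|H|\le\frac23(m-cL)$. For a single draw of $Z$, we have $\mathbb E(3/2)^{|Z|}\le e^{\lambda_jL/2}\le e^{L/4}$. As $\frac23c\log\frac32\ge\frac14$, Markov's inequality gives
$$\mathbb P(|H|+|Z|\ge m)\le(3/2)^{-m/3-2cL/3}\,e^{L/4}\le(3/2)^{-m/3}\le\rho.\tag{7}$$

Let $E_i$ be the event that $i$ is the winner for a single draw. If $i\in\Lambda$ and $I(i)$ starts at $\tau$, then
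$$\mathbb P(E_i)=e^{-\lambda_j\tau}\big(1-e^{-\lambda_jp(i)}\big)=\int_{I(i)}\lambda_je^{-\lambda_ju}\,du.$$
Also, $\mathbb P(E_h)=e^{-\lambda_js}$.

Let $E$ be the event that the draw is accepted. Conditioning on $E_i$ removes some arms from $Z$, forces at most one arm into it, and leaves the others independent. By (7), both $\mathbb P(E)$ and $\mathbb P(E\mid E_i)$ therefore lie in $[1-\rho,1]$. The lemma follows from $\pi_j(i)=\mathbb P(E_i)\,\mathbb P(E\mid E_i)/\mathbb P(E)$ and $\rho\le1/4$. ∎

## D Proof of Lemma 4

*Arms in $\Lambda$.* Lemma 3, (4) and $\lambda_je^{-\lambda_j\tau}\le\frac12e^{-\tau/4}$ give
$$\Big|p(i)g(i)-\int_{I(i)}\phi\Big|\le\frac1n\int_{I(i)}e^{-\tau/4}\,d\tau.\tag{8}$$
By Lemma 1, $p(i)g(i)\ge\int_{I(i)}\phi_0\ge0$. Together with (1), this gives $b(i)\le e^{-c}+g(i)$.

*Positivity at $h$.* Since $\sum_jw_je^{-\lambda_js}=\int_s^\infty\phi\ge\frac4ne^{-s/4}$, Lemma 3 gives
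$$g(h)\ge\Big(\frac4n+\kappa-2\rho V\Big)e^{-s/4}\ge\kappa e^{-s/4}.\tag{9}$$

*The learner's score.* Put $M=\sum_{i\in\Lambda}p(i)g(i)$ and $\zeta=\sum_{i\in\Lambda}\pi_0(i)$. Lemma 3 gives $|\zeta-y|\le2\rho y$, so $\zeta\ge y/2$. Because $\pi_j(h)=1-\sum_{i\in\Lambda}\pi_j(i)$, the definition of $\kappa$ yields the exact identity
$$e^{-c}+M+g(h)=1-a-\kappa\zeta.\tag{10}$$
Also, $\langle q,g\rangle\le M+q(h)g(h)$, since $q\le p$ and $g\ge0$. Combining this with (9) and (10) proves the last claim of the lemma.

*Domination at $h$.* It remains to show that $e^{-c}+g(h)\ge\frac12e^{-cs}$. For $s\ge1$ this follows from (9), so let $s\le1$.

From $\phi_0(\tau)\le(1-e^{-c})e^{-c\tau}$, Lemma 1 and (8), we get
$$M\le(1-\alpha(c))(1-e^{-cs})+Cs/n .$$
The function $e^{-s/4}-e^{-0.97s}$ is concave on $[0,1]$, vanishes at $0$, and exceeds $1/3$ at $1$. Hence $y\le1-e^{-cs}-s/3$. Using $\kappa\le\Delta\le1$ and $2\rho y\le s/n$, we obtain
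$$\kappa\zeta\le\Delta(1-e^{-cs})-\Delta s/3+s/n .$$
Substitute both bounds in (10) and use $1-\alpha(c)+\Delta=1-a$:
$$e^{-c}+g(h)\ge(1-a)e^{-cs}+s\Big(\frac\Delta3-\frac Cn\Big)\ge\tfrac12e^{-cs}.$$
The last step holds because $a\le1/2$, $\Delta\ge\varepsilon/2$, and $n\ge C_0/\varepsilon$ with $C_0$ large. ∎

## E Proof of Lemma 5

The derivative of $(1-q)\log(1-q)$ tends to $+\infty$ as $q\to1$, and $k<K$. All iterates therefore have coordinates below $1$, where $\Phi$ is differentiable. First-order optimality in Step 4 gives
$$\eta\langle\mathbf 1_S-q_t,\hat g_t\rangle\le\mathcal B(\mathbf 1_S,q_t)-\mathcal B(\mathbf 1_S,q_{t+1})+Y_t,$$
where $Y_t=\eta\langle q_{t+1}-q_t,\hat g_t\rangle-\mathcal B(q_{t+1},q_t)$.

If $\hat g_t=0$, then $Y_t\le0$. Otherwise only the coordinate $o=o_t$ is nonzero. The divergence is a sum of nonnegative terms, and we keep just one of the two terms belonging to $o$.

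*Case 1: $o$ is light.* Put $z=\eta\,p_t(o)\hat g_t(o)$ and $r=p_{t+1}(o)/p_t(o)$. Then $|z|\le\eta\Gamma\le1/2$, and
$$Y_t\le z(r-1)-(r-1-\log r)\le-z-\log(1-z)\le z^2 .$$

*Case 2: $o$ is heavy.* Put $z=\eta\,\hat g_t(o)$ and $r=(1-q_{t+1}(o))/(1-q_t(o))$. Again $|z|\le\eta\Gamma$, and
$$\frac{Y_t}{1-q_t(o)}\le z(1-r)-(r\log r-r+1)\le e^{-z}-1+z\le z^2 .$$

In all cases, $Y_t\le\eta^2\Gamma^2\xi_t=\eta\gamma\xi_t$. Summing over $t$ leaves the term $\mathcal B(\mathbf 1_S,q_1)$. Since all coordinates of $\nabla\Phi(q_1)$ are equal,
$$\mathcal B(\mathbf 1_S,q_1)=\Phi(\mathbf 1_S)-\Phi(q_1)\le K\log\frac{k/K+\beta}\beta+K=K\big(1+\log(1+2/\varepsilon)\big).\qquad∎$$

## F Proof of Lemma 6

(a) The zeros are immediate. We have
$$\Psi'(\tau)=e^{-5\tau}\Big[\frac{1-5\tau}\omega\sin(\omega\sqrt\tau)+\frac{\sqrt\tau}2\cos(\omega\sqrt\tau)\Big].$$
Both $|1-5\tau|$ and $\sqrt\tau$ are at most $e^{4\tau}$, so $|\Psi'(\tau)|\le(1/\pi+1/2)e^{-\tau}<e^{-\tau}$.

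(b) Substitute $\tau=u^2$ and integrate by parts twice, using $\cos\omega=-1$. The integral equals
$$\frac{2c}\omega\int_0^1u^3e^{-(c+5)u^2}\sin(\omega u)\,du=\frac{2c\,e^{-(c+5)}}{\omega^2}+O(\omega^{-3}),$$
uniformly for $c\in[1,2]$.

(c) Cauchy's estimate gives $|f'(z)|\le e^{4|z|+4}$. Integration by parts and the substitution $\tau=u^2$ give
$$\int_0^\infty f\Psi'=-\int_0^\infty f'\Psi=-\frac1\omega\operatorname{Im}\int_{\mathbb R}u^3f'(u^2)\,e^{-5u^2+\mathrm i\omega u}\,du .$$
At $u=x+\mathrm iv$, the last integrand has modulus at most $e^4|u|^3\exp(-x^2+9v^2-\omega v)$. We may therefore shift the contour to $v=\omega/18$. This bounds the expression by $C\omega^2e^{-\omega^2/36}\le Ce^{-\omega^2/40}$. ∎

## G Proof of Lemma 7

*The feedback.* If $A\cap S=\emptyset$, the induced ranking is uniform. Otherwise, $A$ consists of one planted arm and $r\le2k$ other arms. Given the position of the planted arm, the others are in uniform order, so it suffices to study that position.

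For $E\subseteq\{0,\dots,r\}$, the probability that the number of other arms preceding time $\tau$ lies in $E$ is
$$f(\tau)=\sum_{l\in E}\binom rl(1-e^{-\tau/k})^le^{-(r-l)\tau/k}.$$
This function is entire, and $|f(z)|\le(2e^{|z|/k}-1)^r\le e^{4|z|}$. If the planted time had law $G_0$, its position would be uniform. Changing its law to $G$ changes the probability of $E$ by $k^{-1}\int_0^\infty f\Psi'$. By Lemma 6(c), this is at most $\delta_\omega/k$ in absolute value.

*The duel.* We have $D_\sigma(A,S)>0$ only if $A$ contains the top planted arm, or if some arm of $A\setminus S$ precedes all planted arms. The first event has probability at most $1/k$.

The earliest time in $A\setminus S$ is independent of the planted times and stochastically dominates an exponential variable of rate $c$. The second event therefore has probability at most
$$1-\int_0^\infty ce^{-c\tau}\min\{1,kG(\tau)\}\,d\tau .$$
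Now $kG(\tau)\ge\tau+\Psi(\tau)-\tau^2/(2k)$. By Lemma 6(a), $\tau+\Psi(\tau)$ is increasing and equals $1$ at $\tau=1$. Hence
$$\min\{1,kG(\tau)\}\ge\min\{1,\tau\}+\Psi(\tau)\mathbf 1\{\tau\le1\}-\frac{\tau^2}{2k}.$$
Against the density $ce^{-c\tau}$, the first term integrates to $1-\alpha(c)$. The second integrates to at least $1/(C\omega^2)$, by Lemma 6(b). The third integrates to $-1/(c^2k)\ge-1/k$. Adding the probabilities of the two events proves the claim. ∎
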